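\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Strict domination by correlated optimin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{seven} proved that every correlated equilibrium of a finite game is weakly dominated by the guaranteed payoffs of some correlated optimin, and gave an example of strict domination. We study when all players can gain strictly. In almost every two-player game, they can do so at every non-pure Nash equilibrium. For $n\ge3$ players, fix support sizes $m_1,\dots,m_n$ that a regular equilibrium can have. Strict gains are available at all Nash equilibria with these support sizes, in almost every game, if and only if $\prod_i m_i>n+\sum_i m_i(m_i-1)$. Two further results need no genericity. Under strictly monotone externalities, strict gains are available at every full-support correlated equilibrium, provided two players have more than one action. In a two-player strategically zero-sum game, they are available at a completely mixed Nash equilibrium if and only if each player's payoff from the equilibrium strategy varies with the opponent's action. JEL: C72, D81
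\end{abstract}

\noindent\emph{Keywords}: Correlated optimin, correlated equilibrium, Pareto improvement, generic games

\section{Introduction}

A mediator who sends private recommendations can sometimes make all players better off than at a Nash equilibrium \citep{aumann}. With two players, this often fails. Games with a unique correlated equilibrium form an open set \citep{viossat}, and in strategically zero-sum games even coarse correlation cannot improve upon a completely mixed equilibrium \citep{mv}. With more players there is more room. \citet{rsy} show that, generically, a Nash equilibrium is Pareto dominated by a correlated equilibrium once the number of randomizing players exceeds a bound logarithmic in the number of players.

Building on the optimin criterion of \citet{ismail}, \citet{seven} allows recommendations that invite deviations, and credits each player only with the payoff that survives the opponents' profitable deviations. The distributions that are Pareto optimal for these guarantees are the correlated optimins. Seven proves that every correlated equilibrium is weakly dominated by one of them. The domination is an equality in two-player zero-sum games, and it is strict in a $2\times2$ example.

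We show that this example reflects a general fact. Call an equilibrium \emph{strictly improvable} if some correlated optimin guarantees every player strictly more. In almost every two-player game, every Nash equilibrium that is not pure is strictly improvable (Corollary~\ref{cor:two}). This follows from a result on correlated equilibria that holds for any number of players and needs no genericity (Proposition~\ref{prop:ordered}). The same result covers every full-support correlated equilibrium of a game with strictly monotone externalities in which at least two players have a choice.

For Nash equilibria we then determine exactly which supports ensure strict improvability in almost every game (Proposition~\ref{prop:threshold}). With $n\ge3$ players, and among the support sizes $m_i$ possible for a regular equilibrium, the condition is
\[
\prod_i m_i>n+\sum_i m_i(m_i-1).
\]
Whenever it fails, there is an open set of games with an equilibrium of that support which is itself a correlated optimin. If everyone has at least two actions, it follows that completely mixed equilibria are generically strictly improvable in all formats except $2\times2\times2$ and $2\times2\times3$. The count behind this inequality appears in \citet{rsy}, and its sufficiency is a short genericity argument. The new content for $n\ge3$ is its necessity. For correlated equilibria that are not Nash, we give sufficient conditions only.

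Finally, we characterize the strictly improvable completely mixed equilibria of two-player strategically zero-sum games (Proposition~\ref{prop:szs}). As an illustration, take rock--paper--scissors and let the choice of Rock pay the opponent a bonus of one:
\[
\begin{array}{c|ccc}
 & \text{Rock} & \text{Paper} & \text{Scissors}\\ \hline
\text{Rock} & (1,1) & (-1,2) & (1,0)\\
\text{Paper} & (2,-1) & (0,0) & (-1,1)\\
\text{Scissors} & (0,1) & (1,-1) & (0,0)
\end{array}
\]
Every coarse correlated equilibrium pays each player $1/3$. The uniform distribution on the eight cells other than (Paper, Paper) guarantees each player $3/8$. Its only profitable deviation is from Paper to Rock, and that deviation benefits the opponent. This is the source of our two-player results: the mediator needs to deter only the deviations that hurt someone.

\section{Setup}

There are $n\ge2$ players with finite nonempty action sets $A_i$ and payoffs $u_i:A\to\R$, where $A=\prod_iA_i$. ``Almost every game'' refers to Lebesgue measure on the payoffs, with the action sets fixed. Payoffs are extended multilinearly to mixed strategies, and a mixed profile is identified with its product distribution. For a signed measure $P$ on $A$, put $\langle P,\varphi\rangle=\sum_aP(a)\varphi(a)$ and $U_i(P)=\langle P,u_i\rangle$. The marginal of $P$ on $A_j$ is $P_j$.

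A \emph{switch} is a triple $h=(j,s,t)$ with $s\ne t$ in $A_j$: player $j$ plays $t$ when recommended $s$. Its gain is
\[
G_h(P)=\langle P,\gamma_h\rangle,\qquad
\gamma_h(a)=\one_{\{a_j=s\}}\bigl[u_j(t,a_{-j})-u_j(s,a_{-j})\bigr].
\]
The switch is \emph{profitable} at $P\in\Delta(A)$ if $G_h(P)>0$. It is \emph{binding} if $P_j(s)>0$ and $G_h(P)=0$.

\subsection{Equilibrium and regularity}

A distribution $P$ is a \emph{correlated equilibrium} if no switch is profitable. It is a \emph{coarse correlated equilibrium} if $\sum_{s\ne t}G_{(j,s,t)}(P)\le0$ for all $j$ and $t$.

Given a correlated equilibrium $P$, write $S_j=\supp P_j$, $m_j=|S_j|$ and $S=\prod_jS_j$. Player $j$ \emph{randomizes} if $m_j\ge2$. The equilibrium is \emph{quasi-strict} if $G_{(j,s,t)}(P)<0$ whenever $s\in S_j$ and $t\notin S_j$. This is automatic when every action is used.

A Nash equilibrium with support $S$ solves $\sum_i(m_i-1)$ indifference equations on $\prod_i\Delta(S_i)$. It is \emph{regular} if it is quasi-strict and the derivative of these equations is nonsingular there. In almost every game all Nash equilibria are regular \citep{harsanyi}. Since player $i$'s equations involve only the other players' strategies, regularity forces the \emph{polygon inequality} \citep[see][]{mm,rsy}
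\begin{equation}\label{eq:polygon}
m_i-1\le\sum_{j\ne i}(m_j-1)\qquad\text{for every }i.
\end{equation}

\section{Main definitions}

A rule $\delta_j:A_j\to A_j$ is \emph{admissible} at $P$ if $(j,s,\delta_j(s))$ is profitable whenever $\delta_j(s)\ne s$. For a profile of rules of $i$'s opponents, let
\[
U_i(P,\delta_{-i})=\sum_aP(a)\,u_i\bigl(a_i,(\delta_j(a_j))_{j\ne i}\bigr).
\]

\begin{definition}[Correlated optimin; \citealp{seven}]
The guarantee $\pi_i(P)$ is the minimum of $U_i(P,\delta_{-i})$ over profiles of rules admissible at $P$. A \emph{correlated optimin} is a distribution whose vector $\pi(P)$ is Pareto optimal in $\pi(\Delta(A))$.
\end{definition}

Obedience is admissible, so $\pi(P)\le U(P)$. Equality holds at every correlated equilibrium.

\begin{definition}[Strict improvability]
A correlated equilibrium $P$ is \emph{strictly improvable} if some correlated optimin $Q$ satisfies $\pi_i(Q)>U_i(P)$ for every $i$.
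\end{definition}

\begin{remark}\label{rem:any}
It suffices to find any distribution $Q$ satisfying these inequalities. The argument is that of \citet{seven}. An admissible rule stays admissible under small changes in the distribution and the payoffs, so $\pi_i$ is jointly upper semicontinuous in both. Hence $\sum_i\pi_i$ has a maximizer on the compact set $\{Q':\pi(Q')\ge\pi(Q)\}$, and this maximizer is a correlated optimin.
\end{remark}

The next definition describes equilibria at which each player's actions can be ranked by their effect on the others.

\begin{definition}[Ordered equilibrium]
A correlated equilibrium $P$ is \emph{ordered} if the sets $S_j$ can be linearly ordered so that the following hold.
\begin{enumerate}[label=\textup{(O\arabic*)}]
\item If $a\in\supp P$, $b\in S$ and $b_j\le a_j$ for all $j$, then $b\in\supp P$.
\item Fix $i$ and maps $\delta_j:S_j\to S_j$, $j\ne i$, not all the identity. Then $U_i(P,\delta_{-i})>U_i(P)$ if $\delta_j(s)\ge s$ for all $j,s$, and $U_i(P,\delta_{-i})<U_i(P)$ if $\delta_j(s)\le s$ for all $j,s$.
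\end{enumerate}
\end{definition}

Condition (O1) holds for any orders when the support is a product set. This includes all Nash equilibria and all distributions with full support.

\section{Main results}

A \emph{rate operator} on functions on a finite set has the form
\[
(L\varphi)(s)=\sum_{t\ne s}\alpha_{st}[\varphi(s)-\varphi(t)],\qquad \alpha_{st}\ge0.
\]
We will read multipliers on incentive constraints as such rates. This idea comes from the duality theory of correlated equilibrium \citep{hs,nm,myerson}.

\begin{lemma}[Alternative]\label{lem:alt}
Let $P$ be a correlated equilibrium with support $T$, and let $H$ be a set of binding switches. One of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some signed measure $D$ on $T$ of total mass zero satisfies $G_h(D)\le0$ for all $h\in H$ and $U_i(D)>0$ for all $i$.
\item There are a nonzero $\lambda\in\R^n_+$ and rate operators $L_i$, acting on the coordinate $a_i$ and with positive rates only on switches in $H$, such that
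\begin{equation}\label{eq:dual}
\sum_i(\lambda_iI+L_i)u_i=c\quad\text{on }T,\qquad\text{where } c=\lambda\cdot U(P).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose (i) fails. Motzkin's transposition theorem gives a nonzero $\lambda\ge0$ and numbers $\alpha_h\ge0$ such that $\sum_i\lambda_iu_i-\sum_{h\in H}\alpha_h\gamma_h$ is constant on $T$. This function is the left side of \eqref{eq:dual} when $L_j$ has rates $\alpha_{(j,s,t)}$. Its expectation under $P$ is $\lambda\cdot U(P)$, because the switches in $H$ bind.
\end{proof}

\begin{lemma}[Resolvent]\label{lem:res}
For every rate operator $L$ and every $\mu\ge0$, there is a stochastic matrix $R$ such that $R(\mu I+L)=\mu I$, and $R(s,t)>0$ only if $t=s$ or $t$ can be reached from $s$ along positive rates.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ so large that $K=I-L/\kappa$ is stochastic. For $\mu>0$, put $\theta=\kappa/(\kappa+\mu)$. Then $\mu I+L=(\kappa+\mu)(I-\theta K)$, so $R=(1-\theta)\sum_{k\ge0}\theta^kK^k$ works. For $\mu=0$, take a limit point of these matrices as $\mu\downarrow0$.
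\end{proof}

\begin{proposition}[Strict domination of ordered equilibria]\label{prop:ordered}
Every ordered, quasi-strict correlated equilibrium in which at least two players randomize is strictly improvable.
\end{proposition}

\begin{proof}
Let $P$ be such an equilibrium, with support $T$. Apply Lemma~\ref{lem:alt} to the set $H$ of binding switches $(j,s,t)$ with $t<s$ in $S_j$.

Suppose (i) holds, and let $Q=P+\varepsilon D$ for small $\varepsilon>0$. This is a distribution with support $T$. No switch in $H$ is profitable at $Q$, and neither is any switch with negative gain at $P$. By quasi-strictness, every rule $\delta_j$ admissible at $Q$ therefore maps $S_j$ into $S_j$ and moves weakly upward. The finitely many strict inequalities in (O2) persist at $Q$, so obedience is the worst admissible profile for each player. Thus $\pi_i(Q)=U_i(Q)>U_i(P)$ for all $i$, and Remark~\ref{rem:any} applies.

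It remains to exclude (ii). Let $R_j$ be the matrix on $S_j$ that Lemma~\ref{lem:res} associates with $L_j$ and $\mu=\lambda_j$, acting on the coordinate $a_j$. It moves only weakly downward. By (O1), the value of $(\prod_jR_j)\varphi$ at a point of $T$ is an average of values of $\varphi$ on $T$. We may therefore apply $\prod_jR_j$ to \eqref{eq:dual}. Operators on different coordinates commute, so with $R_{-i}=\prod_{j\ne i}R_j$ we obtain
\begin{equation}\label{eq:garbled}
\sum_i\lambda_iR_{-i}u_i=c\quad\text{on }T.
\end{equation}
Taking expectations under $P$ gives
\[
\sum_i\lambda_i\bigl[\langle P,R_{-i}u_i\rangle-U_i(P)\bigr]=0.
\]
Now $\langle P,R_{-i}u_i\rangle$ is the mean of $U_i(P,\delta_{-i})$ when the values $\delta_j(s)$ are drawn independently from $R_j(s,\cdot)$. By (O2), the $i$th bracket is nonpositive, and it is negative unless $R_j=I$ for all $j\ne i$. Hence $R_{-i}=I$ whenever $\lambda_i>0$, and \eqref{eq:garbled} becomes
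\[
\sum_i\lambda_iu_i=c\quad\text{on }T.
\]

Choose $i$ with $\lambda_i>0$, a randomizing player $j\ne i$, and $t<s$ in $S_j$. Let $P'$ be the distribution of play when $j$ makes the switch $(j,s,t)$ and all other recommendations are obeyed. By (O1), $P'$ is supported in $T$, so $\lambda\cdot U(P')=c$. But $U_j(P')\le U_j(P)$ because $P$ is an equilibrium, and $U_k(P')<U_k(P)$ for all $k\ne j$ by (O2). Thus $\lambda\cdot U(P')<\lambda\cdot U(P)=c$, a contradiction.
\end{proof}

The step from \eqref{eq:dual} to \eqref{eq:garbled} carries the argument. In the first identity, a player's multipliers act on that player's own payoff. In the second, they act on everyone else's payoff, where their effect has a known sign.

\begin{corollary}[Two-player games]\label{cor:two}
Let $(p,q)$ be a quasi-strict Nash equilibrium of a two-player game in which both players randomize. If $u_1(p,\cdot)$ is injective on $\supp q$ and $u_2(\cdot,q)$ is injective on $\supp p$, then $(p,q)$ is strictly improvable. In almost every two-player game, every non-pure Nash equilibrium is strictly improvable.
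\end{corollary}

\begin{proof}
Order $S_2$ by $u_1(p,\cdot)$ and $S_1$ by $u_2(\cdot,q)$. Since $U_1(p\otimes q,\delta_2)=\sum_sq(s)u_1(p,\delta_2(s))$, and similarly for player 2, the equilibrium is ordered. Proposition~\ref{prop:ordered} gives the first claim.

A regular equilibrium has $m_1=m_2$, so both players randomize unless it is pure. Given its support, $p$ is the unique solution of player 2's linear indifference equations. For fixed $u_2$ there are thus finitely many candidates for $p$. For each candidate, a tie $u_1(p,s)=u_1(p,t)$ with $s\ne t$ confines $u_1$ to a hyperplane. By Fubini's theorem, such ties occur only in a null set of games. The same holds with the players exchanged.
\end{proof}

A game has \emph{strictly monotone externalities} if each $A_j$ can be linearly ordered so that $u_i$ is strictly increasing in $a_j$ for all $i\ne j$. Contributions to a public good that everyone values are an example.

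\begin{corollary}[Monotone externalities]\label{cor:mono}
In a game with strictly monotone externalities, every quasi-strict correlated equilibrium with product support and at least two randomizing players is strictly improvable.
\end{corollary}

\begin{proof}
The given orders satisfy (O2) at every distribution, and a product support satisfies (O1).
\end{proof}

With three or more players, a deviation may help one opponent and hurt another, so a suitable order need not exist. We then have to respect all incentive constraints, and the next result shows when counting them is enough. Closely related counts appear in \citet{rsy}, and generic inefficiency of equilibrium goes back to \citet{dubey}.

\begin{proposition}[Large supports]\label{prop:large}
In almost every game, each correlated equilibrium $P$ whose set $H$ of binding switches satisfies $|\supp P|>n+|H|$ is strictly Pareto dominated by another correlated equilibrium. In particular, it is strictly improvable.
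\end{proposition}

\begin{proof}
Put $T=\supp P$ and apply Lemma~\ref{lem:alt} to $H$. In case (i), $P+\varepsilon D$ is the required equilibrium for small $\varepsilon>0$.

In case (ii), rescale so that $\lambda_i=1$ for some $i$. View \eqref{eq:dual} as a linear system in the $|T|$ unknowns $(u_i(a))_{a\in T}$. Its matrix is strictly diagonally dominant. These entries are therefore smooth functions of the other payoff entries and of $n+|H|$ parameters: the other $n-1$ weights, the rates, and $c$. So the game lies in the smooth image of a set of dimension $n|A|-|T|+n+|H|<n|A|$, which is a null set. There are finitely many choices of $(T,H,i)$.
\end{proof}

For Nash equilibria, Corollary~\ref{cor:two} and Proposition~\ref{prop:large} give everything that can be deduced generically from the support.

\begin{proposition}[Exact threshold]\label{prop:threshold}
Fix nonempty sets $S_i\subseteq A_i$ whose sizes $m_i$ satisfy \eqref{eq:polygon}, and consider the condition
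\begin{equation}\label{eq:star}
\bigl(n=2\text{ and }m_1\ge2\bigr)\quad\text{or}\quad
\Bigl(n\ge3\text{ and }\prod_im_i>n+\sum_im_i(m_i-1)\Bigr).
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \eqref{eq:star} holds, then in almost every game every Nash equilibrium with support $S=\prod_iS_i$ is strictly improvable.
\item If \eqref{eq:star} fails, there is a nonempty open set of games, each of which has a Nash equilibrium with support $S$ that is a correlated optimin.
\end{enumerate}
\end{proposition}

Part (b) starts from the following construction, proved in the appendix.

\begin{lemma}[Base game]\label{lem:base}
Suppose that $n\ge3$, $|S|\ge2$, \eqref{eq:polygon} holds and \eqref{eq:star} fails. There is a game with action sets $S_i$ such that:
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item the uniform profile $p$ is a regular Nash equilibrium, with $U(p)=0$;
\item $\sum_iu_i=\sum_{h=(j,s,t)}\gamma_h/m_j$, the sum being over all switches;
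\item the functions $u_i$ and $\gamma_h$ span the functions on $S$ with mean zero under $p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
For $n=2$, part (a) is Corollary~\ref{cor:two}. For $n\ge3$ it follows from Proposition~\ref{prop:large}, since a quasi-strict Nash equilibrium has exactly $\sum_im_i(m_i-1)$ binding switches.

We turn to (b). If $S$ is a single profile, take the games in which this profile uniquely maximizes every player's payoff. Otherwise $n\ge3$, and we proceed in three steps.

\emph{Step 1: the game.} Take the game of Lemma~\ref{lem:base} and set every payoff equal to $-1$ on $A\setminus S$. Then $p$ remains a regular equilibrium. Let $H$ be the set of switches $(j,s,t)$ with $s,t\in S_j$. For $h\in H$ the function $\gamma_h$ vanishes outside $S$. So (B2) gives, for every signed measure $D$,
\begin{equation}\label{eq:welfare}
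\sum_iU_i(D)=\sum_{h=(j,s,t)\in H}\frac{G_h(D)}{m_j}-nD(A\setminus S).
\end{equation}
Let $M=\max_{i,a,b}|u_i(a)-u_i(b)|$. Choose $\tau_j:A_j\to\R$ with mean zero on $S_j$ and with values on $S_j$ at least one apart. For $C>0$, replace $u_i(a)$ by
\[
u_i(a)+C\bigl[\tau_{i-1}(a_{i-1})-\tau_{i-2}(a_{i-2})\bigr],
\]
with indices modulo $n$. These transfers sum to zero and have mean zero under $p$. Since $n\ge3$, a player's transfer does not depend on that player's action. They therefore preserve all gains, (B1) and \eqref{eq:welfare}. They also preserve (B3), for the restrictions to $S$, for all but finitely many $C$, because a minor that is nonzero at $C=0$ is a nonzero polynomial in $C$. Fix such a $C>M(1+\sum_jm_j)$. From now on $u$ denotes the resulting game.

This game has two properties. First,
\begin{equation}\label{eq:cone}
D(A)=0,\quad D\ge0\text{ on }A\setminus S,\quad G_h(D)\le0\ (h\in H),\quad U(D)\ge0
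\quad\Longrightarrow\quad D=0.
\end{equation}
Indeed, \eqref{eq:welfare} forces all these inequalities to be equalities. Then $D$ is supported in $S$, and by (B3) it annihilates every function on $S$. Second, suppose that a single switch $(j,s,t)\in H$ is made at a distribution $Q$. The transfers move the payoffs of players $j+1$ and $j+2$ in opposite directions, so
\begin{equation}\label{eq:harm}
\text{one of the players $j+1$, $j+2$ loses at least }(C-M)Q_j(s).
\end{equation}

\emph{Step 2: $\pi(Q)\ge0$ implies $Q=p$.} Suppose some switch in $H$ is profitable at $Q$. Let $\eta>0$ be the largest value of $Q_j(s)$ among such switches $(j,s,t)$. Then $G_h(Q)\le M\eta$ for every $h\in H$. By \eqref{eq:welfare} and \eqref{eq:harm},
\[
\sum_i\pi_i(Q)\le\sum_iU_i(Q)-(C-M)\eta\le M\eta\sum_jm_j-(C-M)\eta<0.
\]
So if $\pi(Q)\ge0$, no switch in $H$ is profitable at $Q$. Also $U(Q)\ge0$, and \eqref{eq:cone} applies to $D=Q-p$.

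\emph{Step 3: nearby games.} Let $u^r\to u$ be any sequence of games, and use the superscript $r$ for quantities computed in $u^r$. By regularity and the implicit function theorem, for large $r$ there are Nash equilibria $p^r\to p$ with support $S$. It suffices to show that $p^r$ is a correlated optimin for all large $r$.

If not, pass to a subsequence with distributions $Q^r\ne p^r$ such that $\pi^r(Q^r)\ge U^r(p^r)$. By upper semicontinuity (Remark~\ref{rem:any}) and Step 2, $Q^r\to p$. For large $r$, no switch $(j,s,t)\in H$ is profitable at $Q^r$ in $u^r$. Otherwise, by \eqref{eq:harm}, some player's guarantee would have upper limit at most $-(C-M)/m_j<0$ along a subsequence, whereas $U^r(p^r)\to0$. Thus, for large $r$,
\[
G^r_h(Q^r-p^r)\le0\ (h\in H),\qquad U^r(Q^r-p^r)\ge0,\qquad Q^r-p^r\ge0\text{ on }A\setminus S.
\]
Any limit point of $(Q^r-p^r)/\|Q^r-p^r\|$ now contradicts \eqref{eq:cone}.
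\end{proof}

The transfers explain why two players differ from three. With a third player, every deviation within the support can be made harmful to someone, without changing incentives or total welfare.

An equilibrium that is a correlated optimin is not Pareto dominated by any correlated equilibrium. For $n\ge3$, condition \eqref{eq:star} is therefore also the exact support condition for generic Pareto improvement by correlated equilibria, the question studied by \citet{rsy}.

\begin{corollary}[Completely mixed equilibria]
Suppose every player has at least two actions. Unless the format is $2\times2\times2$ or $2\times2\times3$, up to order, every completely mixed Nash equilibrium of almost every game is strictly improvable. In these two formats the conclusion fails on a nonempty open set.
\end{corollary}

\begin{proof}
If \eqref{eq:polygon} fails for $S=A$, almost no game has a completely mixed equilibrium. Otherwise combine Proposition~\ref{prop:threshold} with Lemma~\ref{lem:count} in the appendix.
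\end{proof}

\subsection{Two-player strategically zero-sum games}

A two-player game is \emph{strategically zero-sum} \citep{mv} if, after positive rescaling of the payoffs,
\[
u_1(a)=z(a)+f(a_2),\qquad u_2(a)=-z(a)+g(a_1).
\]
For these games we can allow ties and obtain a necessary and sufficient condition.

\begin{proposition}[Strategically zero-sum games]\label{prop:szs}
A completely mixed Nash equilibrium $(p,q)$ of a strategically zero-sum game is strictly improvable if and only if $u_1(p,\cdot)$ and $u_2(\cdot,q)$ are both nonconstant. If they are, and the Nash equilibrium is unique, then one correlated optimin guarantees both players strictly more than every coarse correlated equilibrium pays them.
\end{proposition}

\begin{proof}
Let $Z$ be the matrix of $z$. After subtracting constants we may assume that $Zq=0$, $p^\top Z=0$ and $q^\top f=p^\top g=0$. Then $P=p\otimes q$ has payoffs $(0,0)$, while $u_1(p,\cdot)=f$ and $u_2(\cdot,q)=g$.

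Suppose $g$ is constant, so that $g=0$. At any $Q$, it is admissible for player 1 to best respond after each recommendation, obeying whenever obedience is optimal. The expectation of $z$ is then at least what playing $p$ would give, namely zero. Hence $\pi_2(Q)\le0$, and $P$ is not strictly improvable. The case of constant $f$ is symmetric.

Now suppose both are nonconstant. Let $H$ consist of the switches of player 1 that strictly lower $g$ and the switches of player 2 that strictly lower $f$. All of them bind at $P$. Call $\delta_1$ \emph{level} if $g\circ\delta_1=g$, and $\delta_2$ level if $f\circ\delta_2=f$. We claim that some signed measure $D$ of total mass zero satisfies
\begin{equation}\label{eq:level}
G_h(D)\le0\ (h\in H),\qquad U_1(D,\delta_2)>0,\quad U_2(D,\delta_1)>0\quad\text{for all level rules}.
\end{equation}

The claim gives the result. For small $\varepsilon>0$, a rule $\delta_2$ admissible at $Q=P+\varepsilon D$ never lowers $f$. Moreover $U_1(P,\delta_2)=\sum_sq(s)f(\delta_2(s))$. This is zero if $\delta_2$ is level and positive otherwise. In both cases $U_1(Q,\delta_2)>0$ for small $\varepsilon$. Hence $\pi_1(Q)>0$, and likewise $\pi_2(Q)>0$.

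Suppose \eqref{eq:level} has no solution, and apply Motzkin's theorem as in Lemma~\ref{lem:alt}. Let $\lambda_i\ge0$ be the total multiplier on the inequalities for $U_i$, so that $\lambda\ne0$. Average player $j$'s level rules with their multipliers to obtain a stochastic matrix $K_j$, taking $K_j=I$ if these multipliers all vanish. There are then rate operators $L_1,L_2$, with positive rates only on $H$, such that
\begin{equation}\label{eq:szsdual}
\lambda_1(ZK_2^\top+\one f^\top)+\lambda_2(-K_1Z+g\one^\top)+L_1Z-ZL_2^\top=0.
\end{equation}
The constant on the right is zero, as one sees by multiplying by $p^\top$ and $q$.

By symmetry assume $\lambda_2\ge\lambda_1$, so that $\lambda_2>0$. Let $g_0=\min g<0$. The set $\{g=g_0\}$ is closed under $K_1$, so it carries a stationary distribution $p'$ of $K_1$. No switch in $H$ starts from this set, so $p'^\top L_1=0$. Put $y=Z^\top p'$. Multiplying \eqref{eq:szsdual} on the left by $p'^\top$ and transposing gives
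\[
\bigl[(\lambda_2-\lambda_1)I+L\bigr]y=\lambda_1f+\lambda_2g_0\one,
\qquad L=L_2+\lambda_1(I-K_2).
\]
Here $L$ is a rate operator whose transitions never raise $f$. Lemma~\ref{lem:res}, with $\mu=\lambda_2-\lambda_1$, yields a stochastic matrix $R$ with $Rf\le f$ and $\mu y=\lambda_1Rf+\lambda_2g_0\one$. Since $q^\top y=0$,
\[
0=\lambda_1q^\top Rf+\lambda_2g_0\le\lambda_2g_0<0.
\]
This contradiction proves the claim.

Finally, a coarse correlated equilibrium $Q$ satisfies $\max_sz(s,Q_2)\le\langle Q,z\rangle\le\min_tz(Q_1,t)$. Hence its marginals form a Nash equilibrium and $\langle Q,z\rangle=0$. Under uniqueness the marginals are $p$ and $q$, so $U(Q)=(0,0)$.
\end{proof}

The functions $f$ and $g$ have no effect on incentives, and they may be arbitrarily small. Thus, in a zero-sum game with a completely mixed equilibrium, the coincidence of correlated optimin and correlated equilibrium found by \citet{seven} is destroyed by adding any nonconstant $f$ and $g$.

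\section{Strict versus weak domination: two examples}

Consider rock--paper--scissors in which Rock pays the opponent a bonus $\beta>0$. The uniform profile is the unique Nash equilibrium, so every coarse correlated equilibrium pays $\beta/3$ to each player. Fix
\[
0<\varepsilon\le\min\{1,\,3\beta/(1+\beta)\}.
\]
Let $Q$ give weight $1-\varepsilon$ to (Paper, Paper) and weight $1$ to every other cell, normalized by $9-\varepsilon$.

After Rock or Scissors is recommended, the posterior is uniform and no switch is profitable. After Paper, the only profitable switch is to Rock, with gain $\varepsilon/(9-\varepsilon)$. It changes the opponent's payoff by
\[
\frac{\beta(3-\varepsilon)-\varepsilon}{9-\varepsilon}\ge0.
\]
Therefore $\pi_i(Q)=U_i(Q)=3\beta/(9-\varepsilon)>\beta/3$ for both players. The introduction used $\beta=\varepsilon=1$.

The second example shows that the support conditions in Proposition~\ref{prop:ordered} and Corollary~\ref{cor:mono} cannot be dropped. The game of chicken
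\[
\begin{array}{c|cc}
 & \text{Yield} & \text{Dare}\\ \hline
\text{Yield} & (6,6) & (2,7)\\
\text{Dare} & (7,2) & (0,0)
\end{array}
\qquad\text{with}\qquad
Q=\begin{pmatrix}x&y\\ z&w\end{pmatrix}
\]
has strictly monotone externalities. The gains from switching to Dare are $G_1=x-2y$ and $G_2=x-2z$, and
\[
U_1(Q)+U_2(Q)=\tfrac{21}2(1-w)+\tfrac34(G_1+G_2).
\]
If $G_1>0$, player 1's switch is admissible and costs player 2 the amount $4x+7y\ge\frac34G_1$. The symmetric statement holds for $G_2$. Hence $\pi_1(Q)+\pi_2(Q)\le21/2$ for every $Q$. The correlated equilibrium $(x,y,z,w)=(\frac12,\frac14,\frac14,0)$ attains this bound, so it is a correlated optimin. It satisfies every hypothesis of Proposition~\ref{prop:ordered} except (O1).

\appendix

\section{Appendix: The base game}

Throughout, $d_i=m_i-1$ and $d=\sum_id_i$.

\subsection{Supports on which everyone randomizes}

\begin{lemma}\label{lem:count}
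Let $n\ge3$, let every $m_i\ge2$, and assume \eqref{eq:polygon}. Then \eqref{eq:star} fails exactly for the sizes $(2,2,2)$ and $(2,2,3)$, up to order.
\end{lemma}

\begin{proof}
Assume $d_1\le\dots\le d_n$. Condition \eqref{eq:star} says that $\rho>n$, where
\[
\rho=\prod_im_i-\sum_im_id_i=1+\sum_{|J|\ge2}\prod_{j\in J}d_j-\sum_id_i^2.
\]
For $n\ge4$, use the bounds
\[
d_i^2\le d_id_{i+1}\ (i\le n-2),\qquad d_{n-1}^2\le d_1\cdots d_n,\qquad d_n^2\le\sum_{j<n}d_jd_n.
\]
They involve distinct monomials, none of degree $n-1$. Hence $\rho\ge1+n$.

For $n=3$,
\[
\rho=1+d_3(d_1+d_2-d_3)+d_1(d_2-d_1)+d_2(d_1d_3-d_2).
\]
All terms are nonnegative, and the last is at least $4$ if $d_1\ge2$. If $d_1=1$, then $d_3\in\{d_2,d_2+1\}$, and $\rho=2d_2$ in both cases. So $\rho\le3$ exactly when $d_1=d_2=1$.
\end{proof}

\subsection{Rank of the incentive constraints}

Let $V_i=\R^{S_i}$, and identify $\R^S$ with $\bigotimes_iV_i$. Means are taken under the uniform profile $p$. Let $F$ be the space of mean-zero functions on $S$, and $F_{-i}\subseteq F$ the space of mean-zero functions of $a_{-i}$.

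A \emph{system} is a family $f=(f_{il})$ with $f_{il}\in F_{-i}$ for $1\le l\le d_i$. Each $f_{il}$ is a multilinear form in the strategies of $i$'s opponents, and it vanishes at $p$. Call $f$ \emph{regular} if the resulting map $\prod_i\Delta(S_i)\to\R^d$ has nonsingular derivative at $p$. Put
\[
W(f)=\sum_{i,l}V_i\otimes f_{il}\subseteq F.
\]
The proof below treats $f$ as a section of the vector bundle that \citet{aps} use to study completely mixed equilibria.

\begin{lemma}\label{lem:rank}
Assume \eqref{eq:polygon} and $|S|\ge2$, and let $k$ be the number of players with $m_i\ge2$. Then $k\ge2$, and there is a regular system $f$ such that $W(f)=F$ if $k=2$, and $\dim W(f)=\sum_im_id_i$ if $k\ge3$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:polygon} excludes $k=1$. For each $i$ choose a basis of the mean-zero functions of $a_i$. Arrange these $d$ functions around a circle, keeping each player's functions consecutive. By \eqref{eq:polygon}, $\max_id_i\le d/2$, so a rotation by $\max_id_i$ places sends each function to a function of another player. Let $f_{il}$ be the image of player $i$'s $l$th function. In suitable coordinates the derivative is a permutation matrix. So regular systems exist.

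If $k=2$, regularity makes the functions $f_{il}$ of each randomizing player a basis of the mean-zero functions of the other's action. Hence $W(f)=F$.

Let $k\ge3$, and ignore the players with $m_i=1$. We first find a regular system with finitely many zeros in the complex variety $X=\prod_i\mathbb P^{d_i}$. Let
\[
B=\bigcup_i\{x\in X:x_j=p_j\text{ for all }j\ne i\}.
\]
At $x\notin B$, each space $F_{-i}$ contains a form that does not vanish. So vanishing at $x$ imposes $d$ independent linear conditions on complex systems. Since $\dim X=d$, the variety of pairs $(x,f)$ with $x\notin B$ and $f(x)=0$ has the same dimension as the space of systems. All systems in a nonempty Zariski open set therefore have finitely many zeros outside $B$. Regularity is also a nonempty Zariski open condition, and real systems are Zariski dense. Fix a real system with both properties. On each component of $B$ the equations are linear in $x_i$, so their zeros form a projective subspace through $p$. By regularity $p$ is an isolated zero, so this subspace is $\{p\}$. The zero set is thus finite.

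Let $e_i$ be the $i$th unit vector. The system is a section of the rank-$d$ bundle $\mathcal E=\bigoplus_i\mathcal O(\one-e_i)^{\oplus d_i}$ on $X$. Because its zero set has codimension $d$, its Koszul complex is exact \citep[Appendix B.2]{lazarsfeld}. After twisting, this is the exact sequence
\[
0\to\mathcal K_d\to\dots\to\mathcal K_1\to\mathcal K_0,
\qquad \mathcal K_r=\textstyle\bigwedge^r\mathcal E^*\otimes\mathcal O(\one).
\]
The map $H^0(\mathcal K_1)\to H^0(\mathcal K_0)$ is the complexification of
\[
\bigoplus_iV_i^{\,d_i}\to\R^S,\qquad (v_{il})\mapsto\sum_{i,l}v_{il}\otimes f_{il},
\]
whose image is $W(f)$. Splitting the complex into short exact sequences shows that this map is injective if $H^{r-2}(\mathcal K_r)=0$ for $2\le r\le d$. We verify this vanishing.

The bundle $\mathcal K_r$ is a sum of line bundles with degree $1-r+r_i$ on the $i$th factor, where $0\le r_i\le d_i$ and $\sum_ir_i=r$. A line bundle on $\mathbb P^{d_i}$ can have cohomology only in degrees $0$ and $d_i$, and it has nonzero sections only if its degree is nonnegative \citep[Theorem III.5.1]{hartshorne}. By the K\"unneth formula, a summand with nonzero $H^{r-2}$ requires a set $J$ of factors such that
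\[
\sum_{j\in J}d_j=r-2,\qquad r_i\ge r-1\quad\text{for all }i\notin J.
\]
If $J$ contains every factor, then $r=d+2$, which is impossible. If it omits exactly one factor $i$, then $d_i\ge r-1>\sum_{j\ne i}d_j$, contrary to \eqref{eq:polygon}. If it omits at least two, then $r\ge2(r-1)$, so $r=2$ and $J$ is empty. But then every $r_i\ge1$, and $r\ge k\ge3$. No such $J$ exists, so the map is injective.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:base}}

Let $f$ be a regular system, let $(\varphi_{il})_l$ be a basis of the mean-zero functions of $a_i$, and put $w_i=\sum_l\varphi_{il}f_{il}\in W(f)$. We first show that it suffices to find $f$ and functions $\psi_i\in F_{-i}$ with
\begin{equation}\label{eq:goal}
\sum_i\psi_i=-2\sum_iw_i,\qquad W(f)+\spn\{\psi_1,\dots,\psi_n\}=F.
\end{equation}

Indeed, set $u_i=w_i+\psi_i$. The differences $u_i(t,\cdot)-u_i(s,\cdot)$ have the same span as $(f_{il})_l$. This gives (B1) and shows that the functions $\gamma_h$ span $W(f)$, so (B3) follows from \eqref{eq:goal}. The sum of $\gamma_h/m_j$ over player $j$'s switches is the average of $u_j$ over $a_j$ minus $u_j$, which is $-w_j$. Since $\sum_iu_i=-\sum_iw_i$, (B2) holds too.

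\emph{Case 1: some player has $m_i=1$.} Label this player $n$. Take $f$ from Lemma~\ref{lem:rank}. Since \eqref{eq:star} fails, $W(f)$ has codimension at most $n-1$ in $F$. For every $i$,
\begin{equation}\label{eq:span}
W(f)+V_i\otimes F_{-i}=F.
\end{equation}
To see this, note that a signed measure annihilating $V_i\otimes F_{-i}$ has the form $\nu\otimes p_{-i}$. If it also annihilates $W(f)$, then the direction $\nu-\nu(S_i)p_i$ for player $i$ lies in the kernel of the derivative of $f$. By regularity, the measure is a multiple of $p$.

The functions of mean one span $V_i$. So by \eqref{eq:span} we can choose successively, for $i=1,\dots,n-1$, a function $\xi_i\in V_i$ of mean one and $\psi_i\in F_{-i}$ such that $\xi_i\otimes\psi_i$ enlarges the span of $W(f)$ and the earlier choices, unless that span is already $F$. At the end the span is $F$.

Next we change coordinates to make each $\xi_i$ constant. For $i<n$, define $T_i\varphi=\varphi+\langle p_i,\varphi\rangle(1-\xi_i)$ on $V_i$, and let $T_n$ be the identity. Each $T_i$ is invertible and preserves means, and $T_i\xi_i=1$ for $i<n$. Replace $f_{il}$ and $\psi_i$ by their images under $\bigotimes_{j\ne i}T_j$. The adjoint of $T_j$ fixes $p_j$ and changes each tangent direction by a multiple of $p_j$. Since $f$ vanishes at $p$, its derivative is unchanged, and the new system is regular. The automorphism $\bigotimes_jT_j$ of $F$ carries the old $W(f)$ to the new one, and $\xi_i\otimes\psi_i$ to the new $\psi_i$. So the second condition in \eqref{eq:goal} holds. Finally $F_{-n}=F$, so we can define $\psi_n$ by the first condition.

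\emph{Case 2: every $m_i\ge2$.} By Lemma~\ref{lem:count}, only two lists of sizes occur. Let $x,y\in\{-1,1\}$ denote the actions of players 1 and 2, and use them as the basis functions $\varphi$ of these players.

For $(2,2,2)$, let $z\in\{-1,1\}$ be player 3's action and basis function. Take
\[
f=\bigl(y(1+z),\ z(1-x),\ x\bigr),\qquad \psi=(-2yz,\ -2zx,\ -2xy).
\]
The linear part of $f$ is $(y,z,x)$, so $f$ is regular. Also $\sum_iw_i=xy+yz+zx$. The space $W(f)$ is spanned by
\[
y+yz,\quad xy+xyz,\quad z-zx,\quad yz-xyz,\quad x,\quad zx.
\]
Together with $\psi_1$, these span all seven nonconstant monomials. So \eqref{eq:goal} holds.

For $(2,2,3)$, let $z_1,z_2$ be player 3's basis functions. Take
\[
f=\bigl(z_1(1-y);\ z_2(1-x);\ x(1+y),\ y(1+x)\bigr),\qquad
\psi=(y-4yz_2,\ -4xz_1,\ -y).
\]
The linear part of $f$ is $(z_1,z_2,x,y)$, so $f$ is regular. Also $\sum_iw_i=2xz_1+2yz_2$. The space $W(f)$ contains
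\[
xz_1(1-y),\quad xz_1(1+y),\quad yz_1(1+x),\quad z_1(1-y),
\]
and hence $xz_1$, $xyz_1$, $yz_1$ and $z_1$. By symmetry it contains the four corresponding functions with $z_2$. It also contains $x+xy$ and $y+xy$, which together with $\psi_3$ span $x$, $y$ and $xy$. So \eqref{eq:goal} holds again. \qed

\begin{thebibliography}{99}

\bibitem[Abo et al.(2025)]{aps}
Abo, H., I. Portakal, and L. Sodomaco (2025). A vector bundle approach to Nash equilibria. arXiv:2504.03456.

\bibitem[Aumann(1974)]{aumann}
Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics} 1, 67--96.

\bibitem[Dubey(1986)]{dubey}
Dubey, P. (1986). Inefficiency of Nash equilibria. \emph{Mathematics of Operations Research} 11, 1--8.

\bibitem[Harsanyi(1973)]{harsanyi}
Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. \emph{International Journal of Game Theory} 2, 235--250.

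\bibitem[Hart and Schmeidler(1989)]{hs}
Hart, S. and D. Schmeidler (1989). Existence of correlated equilibria. \emph{Mathematics of Operations Research} 14, 18--25.

\bibitem[Hartshorne(1977)]{hartshorne}
Hartshorne, R. (1977). \emph{Algebraic Geometry}. Springer.

\bibitem[Ismail(2025)]{ismail}
Ismail, M. S. (2025). Super-Nash performance. \emph{International Economic Review}. arXiv:1912.00211.

\bibitem[Lazarsfeld(2004)]{lazarsfeld}
Lazarsfeld, R. (2004). \emph{Positivity in Algebraic Geometry I}. Springer.

\bibitem[McKelvey and McLennan(1997)]{mm}
McKelvey, R. D. and A. McLennan (1997). The maximal number of regular totally mixed Nash equilibria. \emph{Journal of Economic Theory} 72, 411--425.

\bibitem[Moulin and Vial(1978)]{mv}
Moulin, H. and J.-P. Vial (1978). Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7, 201--221.

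\bibitem[Myerson(1997)]{myerson}
Myerson, R. B. (1997). Dual reduction and elementary games. \emph{Games and Economic Behavior} 21, 183--202.

\bibitem[Nau and McCardle(1990)]{nm}
Nau, R. F. and K. F. McCardle (1990). Coherent behavior in noncooperative games. \emph{Journal of Economic Theory} 50, 424--444.

\bibitem[Rudov et al.(2026)]{rsy}
Rudov, K., F. Sandomirskiy, and L. Yariv (2026). Extreme equilibria: The benefits of correlation. arXiv:2604.27258.

\bibitem[Seven(2026)]{seven}
Seven, M. M. (2026). Correlated optimin. arXiv:2605.19129.

\bibitem[Viossat(2008)]{viossat}
Viossat, Y. (2008). Is having a unique equilibrium robust? \emph{Journal of Mathematical Economics} 44, 1152--1160.

\end{thebibliography}

\end{document}
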